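# A Critical Probability Level in CVaR-Optimal Dynamic Pricing with Arbitrary Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm selling a fixed stock by a deadline may wish to maximize the Conditional Value-at-Risk (CVaR) of total revenue at a probability level $\alpha$. To our knowledge, the structure of the optimal policy has been established only for one unit. We treat arbitrary capacity, assuming time-homogeneous demand and a smooth, strictly concave revenue function. In discrete time, every optimal policy pursues a revenue target that equals the Value-at-Risk, is never exceeded, and increases strictly with $\alpha$. Its behavior changes at a critical level $\alpha^*$, the probability that demand at the monopoly price does not exceed capacity. At $\alpha^*$, the fixed monopoly price is exactly optimal. Above $\alpha^*$, no price lies below it. Below $\alpha^*$, with at least two units, every optimal policy raises the price with positive probability after a period without a sale. For Poisson arrivals and $\alpha\ge\alpha^*$, the optimal policy is unique, its price is nonincreasing between sales and does not fall at a sale, and it remains CVaR-optimal at an updated level throughout the horizon.

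**Keywords:** Revenue Management, Dynamic Pricing, Conditional Value-at-Risk, Dynamic Programming

## 1 Introduction

In dynamic pricing, a firm adjusts the price of a perishable stock as time passes and units are sold. A firm that rarely repeats this process cares about bad outcomes as well as the mean. CVaR at level $\alpha$, the average of the worst $\alpha$-fraction of outcomes, is a common way to express this concern.

Gönsch, Hassler and Schur (2018), henceforth GHS, solved the problem for one unit. The optimal price equals the Value-at-Risk (VaR), is continuous and strictly increasing in $\alpha$, and stays constant until it meets the declining risk-neutral price. The seller's updated probability level rises while the unit remains unsold. For larger stocks, GHS report numerical observations and pose the extension of these results as their first open question.

We make three contributions, each for arbitrary capacity.

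- In the model of GHS, we show that a revenue target takes over the role of the single-unit price (Proposition 1).
- In the same model, we find the critical level $\alpha^*$ (Proposition 2). With two or more units, a fixed price is optimal exactly at this level. Below it, the single-unit result that the price never rises without a sale is false.
- For Poisson arrivals and $\alpha\ge\alpha^*$, we prove that this result does extend, together with continuity in $\alpha$ and the monotone evolution of the level (Propositions 3 and 4).

The third contribution requires continuous time. We do not prove period-by-period monotonicity in discrete time.

Section 2 reviews the literature and Section 3 sets up the model. Sections 4 and 5 treat discrete and continuous time, and Section 6 concludes. All proofs are in the supplement.

## 2 Literature review

### 2.1 Risk-averse dynamic pricing

Gallego and van Ryzin (1994) proved monotonicity results for the risk-neutral Poisson model and showed that fixed prices are asymptotically optimal. Levin et al. (2008) control the probability of missing a given revenue level. Li and Zhuang (2009) obtain monotone prices for additive and for exponential utility. Schur et al. (2019) allow arbitrary capacity but optimize a nested CVaR, which is a different objective.

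The closest work is GHS. Their Section 6.2 observes numerically, and explains informally, that revenue accumulates at the VaR and that the policy turns risk-neutral once the VaR is out of reach. Proposition 1 proves these observations.

### 2.2 CVaR in dynamic programs

GHS use a recursion whose state includes the probability level. Hau et al. (2023) showed that such recursions can overestimate the optimal CVaR in Markov decision processes. We therefore work with a revenue target, following Rockafellar and Uryasev (2002) and Bäuerle and Ott (2011).

Two other ideas are borrowed. Lemma 1 compares demand with the equal-revenue distribution familiar from auction theory. Proposition 3 adapts the concavity maximum principle of Korevaar (1983).

## 3 Modeling CVaR with a revenue target

### 3.1 Setting and notation

The firm has $C$ units and $T$ periods, indexed backwards. Units beyond $T$ cannot be sold, so we take $1\le C\le T$. In each period, a price $x\in[0,1]$ leads to one sale with probability $p(x)$, independently of the past. A policy chooses prices as a function of the sales history, and $R$ is its total revenue. Write $\pi(x)=xp(x)$. We keep the assumptions of GHS:

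- **P.1** $p$ is twice continuously differentiable.
- **P.2** $p'<0$.
- **P.3** $\pi''<0$.
- **P.4** $p(0)=1$ and $p(1)=0$.

The *monopoly price* $r^*$ maximizes $\pi$. Set $p^*=p(r^*)$ and $v=\pi(r^*)$. The expected waiting time for a sale at price $x<1$ is $w(x)=1/p(x)$.

### 3.2 Problem statement

The firm maximizes $\mathrm{CVaR}_\alpha(R)$ for a given $\alpha\in(0,1)$. By Rockafellar and Uryasev (2002),

$$\alpha\,\mathrm{CVaR}_\alpha(R)=\max_{y\in\mathbb R}\{\alpha y-\mathbb E(y-R)^+\},\tag{1}$$

and the maximizers are the $\alpha$-quantiles of $R$, that is, the $y$ with $\mathbb P(R<y)\le\alpha\le\mathbb P(R\le y)$.

Let $S_{t,c}(y)$ be the minimal expected shortfall $\mathbb E(y-R)^+$ with $t$ periods and $c$ units left. Then $S_{0,c}(y)=S_{t,0}(y)=y^+$ and, for $t,c\ge1$,

$$S_{t,c}(y)=S_{t-1,c}(y)-H_{t,c}(y),\qquad H_{t,c}(y)=\max_{x\in[0,1]}p(x)\,U_{t,c}(y,x),\tag{2}$$

where $U_{t,c}(y,x)=S_{t-1,c}(y)-S_{t-1,c-1}(y-x)$. We put $H_{t,0}=0$ and call the maximizers in (2) optimal prices.

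A *target* for level $\alpha$ is a maximizer $\eta$ of $\alpha y-S_{T,C}(y)$. By (1), a policy is optimal if and only if it attains $S_{T,C}(\eta)$ for some target $\eta$. In that case this holds for every $\alpha$-quantile $\eta$ of its revenue, and each such quantile is a target. In a state $(t,c,y)$, the number $y$ is the target minus the revenue collected so far.

## 4 Structural properties for arbitrary capacity

### 4.1 The revenue target

Let $M_{t,c}$ be the largest revenue that the optimal risk-neutral policy can earn with $t$ periods and $c$ units.

**Proposition 1** *Consider any optimal policy at level $\alpha$.*

1. *Its revenue has a unique $\alpha$-quantile $\eta=\mathrm{VaR}_\alpha(R)$. Moreover, $R\le\eta$ and $\mathbb P(R=\eta)>1-\alpha$.*
2. *Every optimal policy at a higher level has a strictly larger target.*
3. *In any state $(t,c,y)$ with $t,c\ge1$ that the policy reaches, its continuation is the risk-neutral policy if and only if $y\ge M_{t,c}$.*

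For $C=1$, the target is the initial price. The three parts then correspond to Propositions 5 and 2 of GHS and to the switch to risk-neutral prices in their Proposition 4.

### 4.2 The critical probability level

Let $N_t$ be binomial with parameters $t$ and $p^*$, and define

$$\alpha^*_{t,c}=\mathbb P(N_t\le c),\qquad \alpha^*=\alpha^*_{T,C}.$$

The first lemma provides a supporting line to $S_{t,c}$ without requiring convexity.

**Lemma 1** *For all $t,c\ge0$ and $y\in\mathbb R$,*

$$S_{t,c}(y)\ge r^*\,\mathbb E(c-N_t)^++\alpha^*_{t,c}\,(y-cr^*).\tag{3}$$

*Equality holds at $y=cr^*$, and only there if $1\le c<t$.*

The second lemma shows that optimal policies never leave the region $y\ge cr^*$.

**Lemma 2** *Let $t,c\ge1$, $y\ge cr^*$ and $\bar x=y-(c-1)r^*$. Then*

$$U_{t,c}(y,x)\le \frac{x}{\bar x}\,U_{t,c}(y,\bar x)\quad\text{for }x\ge\bar x,\tag{4}$$

$$U_{t,c}(y,x)\le \frac{\max\{x,v\}}{r^*}\,U_{t,c}(y,r^*)\quad\text{for }0\le x\le r^*.\tag{5}$$

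*Consequently, every optimal price lies in $[r^*,\bar x]$.*

**Proposition 2** *For every target $\eta$ at level $\alpha$, the difference $\eta-Cr^*$ has the sign of $\alpha-\alpha^*$. Moreover:*

1. *If $\alpha=\alpha^*$, the fixed price $r^*$ is the unique optimal policy. Its CVaR is $r^*\,\mathbb E[N_T\mid N_T\le C]$.*
2. *If $\alpha>\alpha^*$, every optimal policy posts only prices of at least $r^*$, and posts $r^*$ in the last period if stock remains. With positive probability, it lowers the price after a period without a sale.*
3. *If $\alpha<\alpha^*$ and $C\ge2$, then with positive probability every optimal policy raises the price after a period without a sale.*

*In particular, for $C\ge2$ a fixed price is optimal if and only if $\alpha=\alpha^*$.*

**Remark 1** The proof of (3) uses only $xp(x)\le v$. Hence the fixed price $r^*$ is optimal at level $\alpha^*$ for every willingness-to-pay distribution with a monopoly price $r^*>0$, even without P.1–P.4.

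As an illustration, take uniform willingness-to-pay and $T=10$, as in the experiments of GHS. For $C=2$ we obtain $\alpha^*=56/1024\approx0.055$. Their examples with $\alpha=0.3$ and $\alpha=0.7$ lie above this level and indeed show markdowns. For $C=5$ we obtain $\alpha^*=638/1024\approx0.62$, so at $\alpha=0.3$ the optimal policy must sometimes raise the price although nothing was sold.

## 5 Structural properties for Poisson arrivals

Now customers arrive as a Poisson process of rate one, as in Gallego and van Ryzin (1994). The horizon $T>0$ and the capacity $C\ge1$ are arbitrary, P.1–P.4 still hold, and policies are predictable price processes. With time $t$ remaining, the minimal shortfall $S_c(t,y)$ solves

$$\partial_tS_c=-H_c,\qquad H_c(t,y)=\max_{x\in[0,1]}p(x)\,[S_c(t,y)-S_{c-1}(t,y-x)],\tag{6}$$

with $S_c(0,y)=S_0(t,y)=y^+$ and $H_0=0$. In this section $N_t$ is Poisson with mean $p^*t$, and again $\alpha^*=\mathbb P(N_T\le C)$.

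### 5.1 Convexity of the value function

**Proposition 3** *For every $c$, the function $S_c$ is jointly convex on $\mathcal D_c=\{(t,y):t\ge0,\ y\ge cr^*\}$.*

The dependence on time is essential. The proof treats the waiting time $w(x)$ as the cost of the price $x$, and so trades time against revenue.

### 5.2 Properties of the optimal price

**Proposition 4** *In the Poisson model, let $\alpha^*\le\alpha<1$.*

1. *The optimal policy is unique up to null sets. Its target $\eta(\alpha)$ equals $\mathrm{VaR}_\alpha(R)$, and $R\le\eta(\alpha)$. The target is continuous and strictly increasing in $\alpha$, with $\eta(\alpha^*)=Cr^*$. The initial price is continuous in $\alpha$.*
2. *While stock remains, the price is continuous and nonincreasing between sales, and it does not fall at a sale. In state $(t,c,y)$ it lies in $[r^*,y/c]$. In particular, it is constant for $\alpha=\alpha^*$.*
3. *While stock remains, the updated level $\partial_yS_c(t,y)$ starts at $\alpha$, is nondecreasing between sales, and does not rise at a sale. In every state reached, the remaining policy maximizes the CVaR of the remaining revenue at this level. At level one, it is therefore risk-neutral.*

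Part 1 corresponds to Propositions 2, 3 and 5 of GHS, with monotonicity stated for the target. Parts 2 and 3 correspond to their Propositions 4 and 6.

The restriction $\alpha\ge\alpha^*$ is mild when capacity is scarce. If $C\le\theta p^*T$ with $\theta<1$, the Chernoff bound gives $\alpha^*\le\exp(-(1-\theta)^2p^*T/2)$ in both models.

## 6 Conclusions

### 6.1 Managerial implications

A seller can compute $\alpha^*$ from demand at a single price. For $\alpha>\alpha^*$, the target exceeds the sell-out revenue at the monopoly price, and the seller should never go below that price. For $\alpha<\alpha^*$, the target is smaller. With several units in the discrete model, some price increases after periods without a sale are then a necessary part of optimal behavior.

### 6.2 Future research

Three questions remain open here. The first is whether the price is monotone from period to period in discrete time for $C\ge2$ and $\alpha>\alpha^*$. The second is under which conditions the price itself, and not only the target, increases with $\alpha$. The third is the full price path below $\alpha^*$.

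## References

Bäuerle, N., J. Ott. 2011. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74, 361–379.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40 (8), 999–1020.

Gönsch, J., M. Hassler, R. Schur. 2018. Optimizing conditional value-at-risk in dynamic pricing. *OR Spectrum*, 40 (3), 711–750.

Hau, J. L., E. Delage, M. Ghavamzadeh, M. Petrik. 2023. On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477.

Korevaar, N. J. 1983. Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana University Mathematics Journal*, 32 (4), 603–614.

Levin, Y., J. McGill, M. Nediak. 2008. Risk in revenue management and dynamic pricing. *Operations Research*, 56 (2), 326–343.

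Li, M. Z. F., W. Zhuang. 2009. Risk-sensitive dynamic pricing for a single perishable product. *Operations Research Letters*, 37 (5), 327–332.

Rockafellar, R. T., S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26 (7), 1443–1471.

Schur, R., J. Gönsch, M. Hassler. 2019. Time-consistent, risk-averse dynamic pricing. *European Journal of Operational Research*, 277 (2), 587–603.

## Supplement: Proofs

In S.1–S.3, only Lemma 3(ii) uses $p(0)=1$. Everything else there also holds with $p$ replaced by $\lambda p$, $0<\lambda\le1$. We need this in S.6.

### S.1 Properties of the value function

For $x\ge r^*$, the inequality $\pi'(x)\le0$ gives $p\le x|p'|$, and P.3 gives $xp''<2|p'|$. Hence $pp''<2(p')^2$. Since $w''=(2(p')^2-pp'')/p^3$,

$$w''>0\ \text{ on }[r^*,1),\qquad w'(r^*)=1/v.\tag{7}$$

The function $S_{t,c}(y)$ is nondecreasing and 1-Lipschitz in $y$, and nonincreasing in $t$ and $c$. Thus $U_{t,c}(y,x)$ is nondecreasing in $x$ and at most $x$, and $0\le H_{t,c}\le v$. From (2),

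$$U_{t+1,c}(y,x)=U_{t,c}(y,x)-H_{t,c}(y)+H_{t,c-1}(y-x).\tag{8}$$

Call $\beta$ an *upper slope* of a function $S$ at $y$ if $S(y+\varepsilon)\le S(y)+\beta\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$ from both sides. An upper slope equals the derivative if the latter exists. It also equals the slope of any line that supports $S$ from below at $y$.

Fix an optimal price $r=r_{t,c}(y)$ in each state. Set $\beta_{0,c}=\beta_{t,0}=1$ and, for $y>0$,

$$\beta_{t,c}(y)=(1-p(r))\,\beta_{t-1,c}(y)+p(r)\,w'(r)H_{t,c}(y).\tag{9}$$

**Lemma 3** *Let $t,c\ge1$ and $y>0$.*

(i) *$H_{t,c}(y)>0$, and every optimal price $r$ satisfies $0<r<1$ and $r\le y$. For $t=1$, $r=\min\{y,r^*\}$.*

(ii) *If $t,c\ge2$, every optimal price is less than $y$.*

(iii) *$\beta_{t,c}(y)$ is an upper slope of $S_{t,c}$ at $y$. If $r=r_{t,c}(y)<y$, then $w'(r)H_{t,c}(y)=\beta_{t-1,c-1}(y-r)$.*

*Proof.* (i) For $t=1$ we have $U=\min\{x,y\}$, and the claim follows. For $t\ge2$, run an optimal $(t-1)$-period policy. By induction, it sells nothing with positive probability. One more period then strictly reduces the shortfall, so $H_{t,c}(y)>0$. This excludes $r=0$ and $r=1$. For $x\ge y$, $U$ equals the positive constant $S_{t-1,c}(y)$, so $r\le y$.

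(ii) For small $z>0$,

$$0\le S_{t-1,c-1}(z)\le z(1-p(z))=o(z).\tag{10}$$

If $y<1$, the left derivative of $p(x)U_{t,c}(y,x)$ at $x=y$ is therefore $p'(y)S_{t-1,c}(y)<0$. If $y\ge1$, use (i).

(iii) With target $y+\varepsilon$, post $r+\varepsilon$. This gives

$$S_{t,c}(y+\varepsilon)\le p(r+\varepsilon)S_{t-1,c-1}(y-r)+(1-p(r+\varepsilon))S_{t-1,c}(y+\varepsilon).$$

Expand by induction, using $-p'(r)U_{t,c}(y,r)=p(r)w'(r)H_{t,c}(y)$, to obtain the first claim. Next, (2) can be written as

$$S_{t-1,c}(y)=\min_{0\le x<1}\{S_{t-1,c-1}(y-x)+H_{t,c}(y)w(x)\},\tag{11}$$

with the optimal prices as minimizers. At the interior minimizer $r<y$, the expression in braces has the upper slope $w'(r)H_{t,c}(y)-\beta_{t-1,c-1}(y-r)$, which must vanish. ∎

### S.2 Proof of Lemma 1

For $q\in(0,1]$, let $N_t^q$ be binomial with parameters $t$ and $q$. Define

$$\begin{aligned}L^q_{t,c}(y)&=\frac vq\,\mathbb E(c-N^q_t)^++\mathbb P(N_t^q\le c)\Big(y-\frac{cv}q\Big)\\&=y\,\mathbb P(N_t^q\le c)-vt\,\mathbb P(N_{t-1}^q\le c-1).\end{aligned}$$

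We show by induction on $t$ that $S_{t,c}\ge L^q_{t,c}$ for all $q$. The choice $q=p^*$ is (3).

For $t=0$ or $c=0$ the claim is immediate. For $t,c\ge1$, differentiation gives

$$\partial_qL^q_{t,c}(y)=t\,\mathbb P(N^q_{t-1}=c)\,(cv/q-y).\tag{12}$$

If $y\le cv$, the largest bound is thus $L^1_{t,c}(y)$, which equals $0$ or $y-vt$. Both are valid because $\mathbb ER\le vt$.

If $y>cv$, the largest bound has $q=cv/y$. For this $q$, put $P=\mathbb P(N^q_{t-1}\le c-1)$. Since $\mathbb E(c-N^q_{t-1})^+-\mathbb E(c-1-N^q_{t-1})^+=P$,

$$L^q_{t-1,c-1}(y-x)=L^q_{t-1,c}(y)-xP.$$

The induction hypothesis now yields

$$S_{t,c}(y)\ge\min_x\{L^q_{t-1,c}(y)-xp(x)P\}=\frac vq\big[\mathbb E(c-N^q_{t-1})^+-qP\big]=L^q_{t,c}(y).$$

The fixed price $r^*$ attains (3) at $y=cr^*$. If $1\le c<t$ and $y\ne cr^*$, then (12) is nonzero at $q=p^*$, so another $q$ gives a strictly larger bound. ∎

### S.3 Proof of Lemma 2

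**Inequality (4).** Put $a=\alpha^*_{t-1,c-1}$ and $U(x)=U_{t,c}(y,x)$. Lemma 1 gives

$$U(\bar x)\ge r^*a+\alpha^*_{t-1,c}(\bar x-r^*)\ge a\bar x,\qquad U(x)\le U(\bar x)+a(x-\bar x).$$

For $x\ge\bar x$, these imply (4).

**The consequence.** An optimal price $x$ has $U(x)>0$ by Lemma 3. If $x>\bar x$, then (4) and $\pi(x)<\pi(\bar x)$ show that $\bar x$ is strictly better. If $0<x<r^*$, then (5) and $p(x)\max\{x,v\}<v$ show that $r^*$ is strictly better.

**Inequality (5).** We prove two statements by induction on $t$, for all $c\ge1$ and $y\ge cr^*$:

- $(A_t)$: $U_{t,c}(y,x)\le x\,\beta_{t-1,c-1}(y-x)$ for $v\le x\le r^*$.
- $(B_t)$: $H_{t,c}(y)\le v\,\beta_{t,c}(y)$.

The function $U_{t,c}(y,\cdot)$ is Lipschitz, with derivative $\beta_{t-1,c-1}(y-x)$ almost everywhere on $[v,r^*]$. Thus $(A_t)$ makes $U_{t,c}(y,x)/x$ nondecreasing there. Since $U$ is monotone in $x$, (5) follows for period $t$, and the optimal prices of that period lie in $[r^*,\bar x]$.

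For $t=1$, both statements hold with equality, because $U=x$, $H=v$ and $\beta_{1,c}=1$.

*$(A_t)$ and $(B_{t-1})$ imply $(B_t)$.* Let $r=r_{t,c}(y)$ and $z=y-r\ge(c-1)r^*$. By (8) and $p(r)U_{t-1,c}(y,r)\le H_{t-1,c}(y)$,

$$H_{t,c}(y)\le(1-p(r))H_{t-1,c}(y)+p(r)H_{t-1,c-1}(z).$$

We have $H_{t-1,c}(y)\le v\beta_{t-1,c}(y)$. We also have $H_{t-1,c-1}(z)\le v\,w'(r)H_{t,c}(y)$. This is trivial for $c=1$, and follows from $(B_{t-1})$ and Lemma 3(iii) for $c\ge2$. Now (9) gives $(B_t)$.

*$(A_t)$ and $(B_t)$ imply $(A_{t+1})$.* For $c=1$ the claim is $U\le x$. For $c\ge2$, fix $x\in[v,r^*]$ and put

$$z=y-x,\qquad u=U_{t,c}(y,x)/x,\qquad k=H_{t,c-1}(z)/v,\qquad b=r_{t,c-1}(z).$$

Here $z\ge(c-1)r^*$, so $b\ge r^*$. By (5), $H_{t,c}(y)\ge p^*U_{t,c}(y,r^*)\ge vu$. Hence (8) gives

$$U_{t+1,c}(y,x)/x\le(1-v/x)\,u+(v/x)\,k.\tag{13}$$

On the other hand, (9), (7) and $(A_t)$ give

$$\beta_{t,c-1}(z)\ge(1-p(b))\,u+p(b)\,k.$$

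Note that $p(b)\le p^*\le v/x\le1$. If $u\ge k$, the right side of (13) is therefore at most $\beta_{t,c-1}(z)$. If $u<k$, it is at most $k$, and $k\le\beta_{t,c-1}(z)$ by $(B_t)$. ∎

### S.4 Proof of Proposition 1

*Part 1.* As in (10), $S_{T,C}(y)=o(y)$ for $y\downarrow0$, so every target is positive. Let $\eta$ be any $\alpha$-quantile of $R$. It is a target, and the policy posts optimal prices for it in every state reached.

By Lemma 3, the remaining target stays positive while time and stock remain, and no price exceeds it. Hence $R\le\eta$. So every $\alpha$-quantile equals the largest value of $R$. As $R$ takes finitely many values, uniqueness of the quantile forces $\mathbb P(R<\eta)<\alpha$.

*Part 2.* Let $\eta,\eta'$ be targets for $\alpha<\alpha'$. Adding the two optimality inequalities gives $\eta\le\eta'$. A line of slope $\alpha$ supports $S_{T,C}$ at $\eta$, so $\alpha=\beta_{T,C}(\eta)$. Likewise $\alpha'=\beta_{T,C}(\eta')$, and therefore $\eta\neq\eta'$.

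*Part 3.* For $y\ge c$, minimizing the shortfall is the risk-neutral problem. By Lemma 2 and (11), its price minimizes $-x+H_{t,c}(y)w(x)$ on $[r^*,1)$. By (7), the risk-neutral policy is unique. For the remaining revenue $R$, write

$$\mathbb E(y-R)^+=y-\mathbb ER+\mathbb E(R-y)^+.$$

If $y\ge M_{t,c}$, the risk-neutral policy is thus the only minimizer. If $y<M_{t,c}$, it exceeds $y$ with positive probability, which part 1 rules out. ∎

### S.5 Proof of Proposition 2

By Lemma 1, $Cr^*$ maximizes $\alpha^*y-S_{T,C}(y)$. It is the only maximizer if $\alpha^*<1$, that is, if $C<T$. The sign claim follows by the argument for Proposition 1(2), which also applies with $\alpha'=1$.

*Part 1.* At $y=cr^*$, the interval in Lemma 2 is $\{r^*\}$. So the policy posts $r^*$ and keeps $y=cr^*$. Its value is

$$Cr^*-r^*\mathbb E(C-N_T)^+/\alpha^*=r^*\,\mathbb E[N_T\mid N_T\le C].$$

*Part 2.* By Lemma 2, all states reached satisfy $y\ge cr^*$ and all prices are at least $r^*$. In the last period, the price is $\min\{y,r^*\}=r^*$. Since $R$ attains $\eta>Cr^*$, some price above $r^*$ is posted with positive probability. With positive probability, no sale occurs from then on, and the price falls to $r^*$.

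*Part 3.* Suppose the price never rises after a period without a sale. From every state reached, it is possible that no further sale occurs. So the current price is at least the last-period price $\min\{y,r^*\}$. If $t,c\ge2$, Lemma 3(ii) then places the price in $[r^*,y)$.

Consider the history in which the first $C-2$ customers buy and nobody else buys before period $2$. It has positive probability. Because $\eta<Cr^*$, it leads to a state $(2,2,y)$ with $y<2r^*$. The price there is some $x\in[r^*,y)$, so $z=y-x\in(0,r^*)$.

Near $x$ we have $U=U_{2,2}(y,x)=x-v+\pi(y-x)$, with derivative $U'=1-\pi'(z)\ge0$. Using $p(x)\le x|p'(x)|$,

$$(pU)'\le|p'(x)|\,(xU'-U)=|p'(x)|\,\big(v-\pi(z)-x\pi'(z)\big).$$

By concavity, $v-\pi(z)\le(r^*-z)\pi'(z)<x\pi'(z)$. Thus $(pU)'<0$ at an interior maximizer, a contradiction. ∎

### S.6 Passage to Poisson arrivals

System (6) is an ordinary differential equation with a globally Lipschitz right side, on the space of functions $y^+$ plus a bounded continuous function, with the supremum distance. It has a unique solution. Its Euler scheme with step $\lambda=t/n$ is recursion (2) for the demand $\lambda p$, and converges uniformly as $n\to\infty$.

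Write $U_c(t,y,x)$ for the bracket in (6). For any policy, Dynkin's formula shows that $\mathbb E(y-R)^+-S_c(t,y)$ is the expected time integral of $H-p(r)U(r)\ge0$ along the controlled path, while stock remains. So $S_c$ is the minimal shortfall, and a policy attains it if and only if it posts maximizers in (6) almost everywhere.

The following facts pass to the limit.

- $U_c\le x$ and $0\le H_c\le v$.
- $S_c(t,y)\ge y\,\mathbb P(N\le c)-vt\,\mathbb P(N\le c-1)$, where $N$ is Poisson with mean $qt$, for every $q>0$. The $q$-derivative of this bound is $t\,\mathbb P(N=c)(cv/q-y)$. Hence (3) holds, with equality only at $y=cr^*$ when $t>0$ and $c\ge1$.
- Inequalities (4) and (5) hold, the latter with $x$ in place of $\max\{x,v\}$.

Let $c\ge1$ and $(t,y)\in\mathcal D_c$. Then $H_c(0,y)=v$. Holding a maximizer $r$ fixed shows that the lower right Dini derivative of $H_c$ in $t$ is at least

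$$p(r)\,[H_{c-1}(t,y-r)-H_c(t,y)]\ge-H_c(t,y).$$

A continuous function whose lower right Dini derivative is nonnegative everywhere is nondecreasing. Applied to $e^tH_c$, this gives $H_c\ge ve^{-t}>0$.

As in S.3, every optimal price $r$ now lies in $[r^*,\bar x]$, so $(t,y-r)\in\mathcal D_{c-1}$. Also $p(r)\ge H_c$, so $r$ stays away from $1$ on bounded time intervals. Finally,

$$S_c(t,y)=\min_{0\le x<1}\{S_{c-1}(t,y-x)+H_c(t,y)\,w(x)\},\tag{14}$$

with the optimal prices as minimizers.

### S.7 Proof of Proposition 3

We use induction on $c$. On $\mathcal D_0$ we have $S_0(t,y)=y$. For $c\ge1$, fix $y_1,y_2\ge cr^*$ and $\tau>0$. Let the subscript $m$ denote midpoints, and maximize

$$\Gamma(t_1,t_2)=S_c(t_m,y_m)-\tfrac12S_c(t_1,y_1)-\tfrac12S_c(t_2,y_2)$$

over $[0,\tau]^2$. At a maximizer, write $h_i=H_c(t_i,y_i)$ and $h=H_c(t_m,y_m)$.

If $t_i>0$, then $0\le\partial_{t_i}\Gamma=(h_i-h)/2$. If $t_i=0$, then $h_i=v\ge h$. So $h_i\ge h$ in both cases.

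Let $r_i$ be an optimal price at $(t_i,y_i)$. Then $r_i\ge r^*$ and $(t_i,y_i-r_i)\in\mathcal D_{c-1}$. By (14), the induction hypothesis and (7),

$$\begin{aligned}\tfrac12\sum_iS_c(t_i,y_i)&=\tfrac12\sum_i\big[S_{c-1}(t_i,y_i-r_i)+h_iw(r_i)\big]\\&\ge S_{c-1}(t_m,y_m-r_m)+h\,w(r_m)\ \ge\ S_c(t_m,y_m).\end{aligned}$$

Hence $\Gamma\le0$ everywhere. Thus $S_c$ is midpoint convex and, being continuous, convex. ∎

### S.8 Proof of Proposition 4

Throughout, $c\ge1$ and $(t,y)\in\mathcal D_c$.

**Step 1: The optimal price.** The objective in (14) is strictly convex on $[r^*,\bar x]\cap[0,1)$. So the optimal price $r=r_c(t,y)$ is unique, and it is continuous by Berge's maximum theorem. With a unique maximizer, Danskin's envelope theorem gives

$$\partial_tH_c(t,y)=-p(r)\,[H_c(t,y)-H_{c-1}(t,y-r)].\tag{15}$$

Convexity in $t$ means $\partial_tH_c\le0$. Hence

$$H_c(t,y)\ge H_{c-1}(t,y-r).\tag{16}$$

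**Step 2: The level.** Put $\gamma_c(t,y)=w'(r)H_c(t,y)$, and define the continuous function $\beta_c$ by

$$\partial_t\beta_c=-p(r)(\beta_c-\gamma_c),\qquad\beta_c(0,y)=1.\tag{17}$$

With target $y+\varepsilon$, post $r_c(t,y)+\varepsilon$ until the first sale and then continue optimally. The resulting shortfall $W$ solves

$$\partial_tW=-p(r+\varepsilon)\,[W-S_{c-1}(t,y-r)],\qquad W(0)=y+\varepsilon.$$

At $\varepsilon=0$ it equals $S_c$, and its $\varepsilon$-derivative solves (17). So $\beta_c$ is an upper slope of $S_c(t,\cdot)$.

Together with convexity for $y>cr^*$, and with (3) for $y=cr^*$, this gives $\beta_c=\partial_yS_c$ and $\beta_c(t,cr^*)=\alpha^*_{t,c}$. For $c\ge2$, the first-order condition in (14) reads

$$\gamma_c(t,y)=\beta_{c-1}(t,y-r).\tag{18}$$

**Step 3: Monotone prices.** We show by induction on $c$ that $r_c(t,y)$ is nondecreasing in $t$, and that for $c\ge2$

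$$r_{c-1}\big(t,y-r_c(t,y)\big)\ge r_c(t,y).\tag{19}$$

For $c=1$, the price minimizes $-x+H_1(t,y)w(x)$ subject to $r^*\le x\le y$. Since $H_1$ is nonincreasing in $t$, the price is nondecreasing in $t$.

For $c\ge2$, fix $y$. For $x\in[r^*,\bar x]$ with $x<1$, define

$$Y_x(t)=\beta_{c-1}(t,y-x)-w'(x)H_c(t,y).$$

This is continuously differentiable in $t$ and strictly decreasing in $x$. By (18), it vanishes exactly when $x=r_c(t,y)$. At such a zero, write $b=r_{c-1}(t,y-x)$, $K=H_{c-1}(t,y-x)$ and $H=H_c(t,y)$. Then (15) and (17) yield

$$Y_x'(t)=p(b)\,[w'(b)-w'(x)]\,K+w'(x)\,[p(x)-p(b)]\,(H-K).\tag{20}$$

We have $K>0$, and $H\ge K$ by (16). By (7) and P.2, $Y_x'(t)$ therefore has the sign of $b-x$.

Suppose (19) fails at $t$, and let $x=r_c(t,y)$. By the induction hypothesis, $r^*\le r_{c-1}(s,y-x)<x$ for all $s\le t$. So $Y_x'<0$ at every zero of $Y_x$ in $[0,t]$. But $Y_x(0)=1-vw'(x)<0$ and $Y_x(t)=0$, so $Y_x'\ge0$ at the first zero. This contradiction proves (19).

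Consequently $Y_x(t)=0$ and $Y'_x(t)\ge0$ for $x=r_c(t,y)$. Let $s>t$ be close to $t$, and suppose $x_s=r_c(s,y)<x$. By convexity and (7), there is a constant $\kappa>0$, independent of $s$, with

$$Y_x(s)=Y_x(s)-Y_{x_s}(s)\le-[w'(x)-w'(x_s)]\,H_c(s,y)\le-\kappa\,(x-x_s).$$

Thus $x-x_s\le o(s-t)$. The lower right Dini derivative of $r_c(\cdot,y)$ is nonnegative everywhere, so this function is nondecreasing.

Finally, $r_c\le y/c$. For $c=1$ this is $r\le\bar x$. For $c\ge2$, (19) and induction give $r\le(y-r)/(c-1)$.

**Step 4: Monotone levels.** We show by induction on $c$ that $\gamma_c$ and $\beta_c$ are nonincreasing in $t$. Note that $\gamma_c(0,y)=1$.

For $c=1$, the minimization in Step 3 gives $\gamma_1=\min\{1,w'(y)H_1\}$ if $y<1$, and $\gamma_1=1$ otherwise. This is nonincreasing in $t$. For $c\ge2$, monotonicity of $\gamma_c$ follows from (18), Step 3, convexity in $y$, and the induction hypothesis for $\beta_{c-1}$.

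By (17), $\beta_c(t,y)$ is a weighted average of the number $1$, with weight at least $e^{-t}$, and of the values $\gamma_c(s,y)$ for $s\le t$. Hence

$$\beta_c-\gamma_c\ge e^{-t}(1-\gamma_c)\ge0,\tag{21}$$

and (17) gives $\partial_t\beta_c\le0$.

**Step 5: Strict convexity.** Suppose $t>0$ and $S_c(t,\cdot)$ is affine on an interval within $[cr^*,\infty)$. For any $y_1,y_2$ in this interval, $\Gamma(t,t)=0$ is an interior maximum of the function $\Gamma$ from S.7. So $H_c(t,\cdot)$ is constant on the interval. At an interior point,

$$\begin{aligned}H_c(t,y+\varepsilon)&\ge p(r+\varepsilon)\,[S_c(t,y+\varepsilon)-S_{c-1}(t,y-r)]\\&=H_c(t,y)+\varepsilon\,p(r)(\beta_c-\gamma_c)+o(\varepsilon).\end{aligned}$$

Therefore $\beta_c=\gamma_c$, and (21) gives $\beta_c=1$. So $\beta_c(t,\cdot)$ is strictly increasing as long as it is below one.

**Step 6: Conclusion.** The function $\beta_C(T,\cdot)$ is continuous, equals $\alpha^*$ at $Cr^*$, and equals $1$ for $y\ge C$. For $\alpha\ge\alpha^*$, the strict form of (3) excludes targets below $Cr^*$. By Step 5, the target is the unique solution of $\beta_C(T,\eta)=\alpha$ in $[Cr^*,\infty)$. It is continuous and strictly increasing in $\alpha$.

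Step 1 gives uniqueness of the policy and continuity of the initial price. Every $\alpha$-quantile of $R$ is a target, so $\mathrm{VaR}_\alpha(R)=\eta$. The bound $r_c\le y/c$ gives $R\le\eta$. This proves part 1.

Remaining time $t$ decreases as the selling process runs. So Step 3 proves part 2, while Step 4, (18) and (21) prove the monotonicity in part 3.

It remains to check optimality at the updated level. In a state $(t,c,y)$, put $\beta=\beta_c(t,y)$, so that $\beta\ge\alpha^*_{t,c}$. The point $y$ maximizes $\beta y'-S_c(t,y')$ over $y'\ge cr^*$ by convexity. By (3), no $y'<cr^*$ does better. By (1), which also holds at level one, the remaining policy maximizes $\mathrm{CVaR}_\beta$ of the remaining revenue. ∎
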